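# Maximum Likelihood Phylogenetic Inference on Gapped Alignments Has Sharp Worst-Case Overlap Thresholds

Claude

*Autonomous unpublished manuscript*

*Abstract.*—We determine how many columns each pair of taxa must share for maximum likelihood (ML) to be reliable under every arrangement of gaps. We assume that the alignment is correct and that gaps are independent of substitutions and treated as missing data. Suppose there are $n$ taxa and $m$ columns, and let $K$ be the smallest number of columns shared by two taxa. For trees of bounded diameter under the general time-reversible model with unknown rate matrix, once $K$ exceeds a constant multiple of $n\log n$, ML recovers all leaf-to-leaf distances to within $O(\sqrt{n\log n/K})$ with high probability, whatever the value of $m$. For large $n$ this order is attained under the Jukes–Cantor model, even with $K$ gap-free columns. For a fixed tree and an alignment that grows by appending columns, ML converges almost surely if $K/\log\log m\to\infty$, and no weaker growth condition on $K$ suffices. The almost sure consistency theorem of Truszkowski and Goldman (2016) therefore needs an extra hypothesis, although convergence in probability holds under weaker hypotheses than theirs. [Consistency, maximum likelihood, missing data, multiple sequence alignment, phylogeny, sequence length.]

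Large alignments are often very uneven. Some pairs of taxa can be compared at millions of sites, and others at only a few. Likelihood methods usually pool all these columns and treat the gaps as missing data. It is natural to ask how much each pair of taxa must have in common before the resulting tree can be trusted.

Warnow (2012) showed that this treatment of gaps can fail when there are no substitutions. Truszkowski and Goldman (2016) responded with a theorem stating that, under the Jukes–Cantor model with positive edge lengths, the ML tree converges to the true tree with probability 1. They assumed that the overlap of every pair of taxa tends to infinity, and that every gap configuration occurs either never or infinitely often. Their theorem concerns a fixed number of taxa and gives no rate. They left models with unknown substitution parameters open.

Here, we give an error bound for the general time-reversible model that holds for every arrangement of gaps, and we show that its dependence on the overlap $K$ is optimal. For Jukes–Cantor trees of diameter at most a fixed $\Delta\ge9$, ML is uniformly consistent as $n$ grows if and only if $K/(n\log n)\to\infty$. For a fixed tree, convergence in probability holds whenever the pairs with unbounded overlap determine the tree. The exact growth condition that guarantees almost sure convergence, as columns are appended, is $K/\log\log m\to\infty$. Both thresholds have the same cause: a wrong tree can gain more by fitting noise in the common gap configurations than it loses on the rare ones.

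## Preliminaries

### *Trees, Alignments, and Likelihoods*

Trees have leaf set $N=\{1,\dots,n\}$, with $n\ge4$, and finite nonnegative edge lengths. They need not be binary. We write $d_T(a,b)$ for the path length between two taxa, identify trees that have the same distances, and put
$$D(T,T')=\max_{a,b\in N}|d_T(a,b)-d_{T'}(a,b)|.$$
The *diameter* of a tree is its largest distance. A tree *contains* a split if an edge of positive length induces it. It *displays* the quartet $ab|cd$ if such an edge separates $a,b$ from $c,d$.

We use the following standard facts (Semple and Steel 2003). A metric comes from a tree exactly when it satisfies the *four-point condition*: for any four taxa, the two largest of
$$d(a,b)+d(c,d),\qquad d(a,c)+d(b,d),\qquad d(a,d)+d(b,c)$$
are equal. A sequence of trees of bounded diameter has a convergent subsequence. If $D(T,T')<f/2$, then $T$ contains the split of every internal edge of $T'$ of length at least $f$, because it displays every quartet across that split.

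In the general time-reversible (GTR) model (Tavaré 1986), the rate matrix $Q$ on the four nucleotides is irreducible and reversible. The process starts from its stationary distribution $\pi$ and is scaled so that $-\sum_x\pi_xQ_{xx}=1$. A parameter is a pair $\theta=(T,Q)$. The true parameter is $\theta^*=(T^*,Q^*)$, and $d^*=d_{T^*}$. In the Jukes–Cantor (JC) special case, two taxa at distance $t$ differ with probability
$$q(t)=\tfrac34\left(1-e^{-4t/3}\right).$$

Let $S_j\subseteq N$ be the set of taxa without a gap in column $j$. We call $S_1,\dots,S_m$ the *gap pattern*. Write $p_{\theta,j}$ for the distribution of the nucleotides at $S_j$ under $\theta$, and $X_j$ for the observed nucleotides. The log-likelihood ratio is
$$\ell(\theta)=\sum_{j=1}^m\log\frac{p_{\theta,j}(X_j)}{p_{\theta^*,j}(X_j)}.$$
The likelihood may be maximized over any set of parameters containing $\theta^*$. "Under JC" means that this set consists of all trees, with $Q$ fixed at the JC matrix. Since the supremum need not be attained, an *ML estimate* $\hat\theta=(\hat T,\hat Q)$ is any parameter in the set whose log-likelihood is within 1 of the supremum. In particular, $\ell(\hat\theta)\ge-1$.

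For ungapped alignments, consistency is classical (Chang 1996; RoyChoudhury 2014), and there are several quantitative results. Roch and Sly (2017) proved logarithmic and polynomial sequence-length bounds for ML under symmetric models with discretized edge lengths. Dinh et al. (2018) obtained rates for a penalized likelihood with continuous, bounded edge lengths. Clancy et al. (2025) obtained a rate for edge lengths on a known topology, under a two-state model with short edges. These results assume identically distributed columns. They do not cover alignments in which a vanishing fraction of the columns decides between two trees.

To handle such alignments, we use the Bhattacharyya distance between the distributions of the whole alignment:
$$B(\theta)=-\sum_{j=1}^m\log\beta_j(\theta),\qquad \beta_j(\theta)=\sum_x\sqrt{p_{\theta,j}(x)\,p_{\theta^*,j}(x)}.$$
Each *affinity* $\beta_j$ is positive, because constant columns have positive probability under every $\theta$. Our upper bounds rest on the following estimate, in which $\Gamma=140\,n\log n$.

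**Lemma 1.** *For every true parameter and every gap pattern, if the columns are independent with distributions $p_{\theta^*,j}$, then*
$$\mathbb E\sup_\theta e^{(\ell(\theta)+B(\theta))/2}\le e^{\Gamma}.$$
*Under JC, if the supremum is restricted to trees that differ from $T^*$ only in the lengths of three specified edges, the bound can be replaced by $11\cdot606^3$.*

The lemma limits how much any tree can gain from noise, independently of $m$. Its proof is deferred to the last section before the conclusions.

### *The Gap Process*

Throughout, we assume that, given the gap pattern, the columns are independent and $X_j$ has distribution $p_{\theta^*,j}$. This is the setting of Truszkowski and Goldman (2016): the alignment is correct, indels are independent of substitutions, and inserted nucleotides are stationary. McTavish et al. (2015) illustrate what can go wrong without independence. We condition on the gap pattern and treat it as fixed.

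The *overlap* $K_{ab}$ is the number of columns with $a,b\in S_j$, and $K=\min_{a\ne b}K_{ab}$. Let $c_S(m)$ be the number of $j\le m$ with $S_j=S$. When $m\to\infty$, we mean that columns are appended according to an infinite sequence $S_1,S_2,\dots$. The hypotheses of Truszkowski and Goldman then read as follows.

**Assumption 1.** $K\to\infty$.

**Assumption 2.** For each $S$, either $c_S(m)=0$ for all $m$ or $c_S(m)\to\infty$.

None of our positive results uses Assumption 2.

## Consistency above the Thresholds

We first convert a bound on $B$ into a bound on distances. As in Truszkowski and Goldman (2016), the idea is to look at two taxa at a time.

**Lemma 2.** *Given $Q^*$ and $\Delta$, there are constants $\varepsilon,C'>0$ such that, if $d^*(a,b)\le\Delta$, $K_{ab}\ge1$ and $B(\theta)\le\varepsilon K_{ab}$, then*
$$|d_T(a,b)-d^*(a,b)|+\|d_T(a,b)Q-d^*(a,b)Q^*\|\le C'\sqrt{B(\theta)/K_{ab}}.$$

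*Proof.* Let $F$ and $F^*$ be the joint distributions of the nucleotides at $a$ and $b$ under $\theta$ and $\theta^*$, and let $\beta$ be their affinity. By the Cauchy–Schwarz inequality, taking marginals cannot decrease an affinity. Hence $B(\theta)\ge-K_{ab}\log\beta$, and the total variation distance satisfies
$$\mathrm{TV}(F,F^*)\le\sqrt{1-\beta^2}\le\sqrt{-2\log\beta}\le\sqrt{2B(\theta)/K_{ab}}.\tag{1}$$

Write $t=d_T(a,b)$ and $\Pi=\operatorname{diag}(\pi)$, so that $F=\Pi e^{tQ}$. This matrix lies in the set $U$ of symmetric positive definite matrices with positive row sums, which is open among symmetric matrices. The row sums of $F$ give $\Pi$, and
$$tQ=\Pi^{-1/2}\log\!\left(\Pi^{-1/2}F\,\Pi^{-1/2}\right)\Pi^{1/2},\qquad t=-\operatorname{tr}(\Pi\cdot tQ).$$
These formulas define smooth functions of $F\in U$. They are therefore Lipschitz on a neighborhood of the compact curve $\{\Pi^*e^{sQ^*}:0\le s\le\Delta\}$. For small $\varepsilon$, inequality (1) puts $F$ in this neighborhood and gives the result. ■

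**Theorem 1.** *For every GTR matrix $Q^*$ and every $\Delta$, there is a constant $C$ with the following property. Take any $n$, any tree $T^*$, any gap pattern and any $\delta\in(0,1)$, and put $\Lambda=n\log n+\log(1/\delta)$. With probability at least $1-\delta$, every ML estimate satisfies*
$$|d_{\hat T}(a,b)-d^*(a,b)|+\|d_{\hat T}(a,b)\hat Q-d^*(a,b)Q^*\|\le C\sqrt{\Lambda/K_{ab}}$$
*for all pairs with $d^*(a,b)\le\Delta$ and $K_{ab}\ge C\Lambda$. In particular, if $T^*$ has diameter at most $\Delta$ and $K\ge C\Lambda$, then on this event*
$$D(\hat T,T^*)\le C\sqrt{\frac{n\log n+\log(1/\delta)}{K}}.$$

*Proof.* By Lemma 1 and Markov's inequality, with probability at least $1-\delta$,
$$\ell(\theta)+B(\theta)\le2\Gamma+2\log(1/\delta)\quad\text{for all }\theta.\tag{2}$$
Since $\ell(\hat\theta)\ge-1$, we get $B(\hat\theta)\le281\Lambda$. Now apply Lemma 2. ■

For a fixed tree, Assumption 1 can be weakened to identifiability. Sets of pairs whose distances determine a tree were studied by Dress et al. (2012) under the name of lassos. For a binary tree with positive edge lengths, $2n-3$ suitable pairs are enough.

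**Corollary 1.** *Fix $\theta^*$ and an infinite gap pattern, and let $\mathcal P$ be the set of pairs with $K_{ab}\to\infty$.*

*(a) If $T^*$ is the only tree with the distances $d^*$ on $\mathcal P$, then $D(\hat T,T^*)\to0$ in probability. If $T^*$ also has positive diameter, then $\hat Q\to Q^*$ in probability.*

*(b) If another tree $T'$ has these distances on $\mathcal P$, then no estimator is consistent at both $(T^*,Q^*)$ and $(T',Q^*)$.*

*Proof.* (a) The graph on $N$ with edge set $\mathcal P$ is connected. Otherwise, we could join the restrictions of $T^*$ to its components by arbitrarily long edges. A sequence of trees whose distances converge to $d^*$ on $\mathcal P$ therefore has bounded diameter, and its only possible limit point is $T^*$. Both claims now follow from Theorem 1, the second by using a pair in $\mathcal P$ at positive distance.

(b) Only finitely many columns contain a pair outside $\mathcal P$. Every other column has the same distribution under the two trees. The affinity of the two alignment distributions is thus bounded away from 0, and their total variation distance is bounded away from 1. ■

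Almost sure convergence requires control at all alignment lengths at once. We obtain it by grouping lengths into geometric blocks, as in the usual proof of the law of the iterated logarithm.

**Theorem 2.** *For an infinite gap pattern, the conclusion of Theorem 1 holds with probability at least $1-\delta$ for all $m\ge3$ simultaneously, with a larger constant $C=C(Q^*,\Delta)$ and with*
$$\Lambda=n\log n+\log\log m+\log(1/\delta).$$
*In particular, for fixed $\theta^*$, if $K/\log\log m\to\infty$, then $D(\hat T,T^*)\to0$ with probability 1.*

*Proof.* Write $\ell_m$ and $B_m$ for the quantities computed from the first $m$ columns, and let
$$I(m)=\sum_{S:\,c_S(m)>0}\left(1+\lfloor\log_{3/2}c_S(m)\rfloor\right).$$
This function is nondecreasing and unbounded, and $1\le I(m)\le2^n(1+\log_{3/2}m)$.

Fix a value $i$ taken by $I$, and let $m'$ be the last length with $I(m')=i$. If $I(m)=i$, then no summand appears or changes between $m$ and $m'$. Thus $c_S(m')\le\frac32c_S(m)$ for all $S$, and so $B_{m'}(\theta)\le\frac32B_m(\theta)$ for all $\theta$.

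For each $\theta$, the process $e^{\ell_m(\theta)/2+B_m(\theta)}$ is a martingale. Hence
$$V_m=\sup_\theta\exp\left(\tfrac12\ell_m(\theta)+B_m(\theta)-\tfrac12B_{m'}(\theta)\right),\qquad m\le m',$$
is a nonnegative submartingale, and $\mathbb EV_{m'}\le e^\Gamma$ by Lemma 1. By Doob's inequality, except with probability $\delta/(i(i+1))$,
$$\tfrac12\ell_m(\theta)+\tfrac14B_m(\theta)\le\Gamma+\log\frac{i(i+1)}{\delta}$$
for all $\theta$ and all $m$ with $I(m)=i$.

The exceptional probabilities sum to at most $\delta$. Since $\log I(m)=O(n+\log\log m)$, we obtain $B_m(\hat\theta)=O(\Lambda)$ for all $m\ge3$, with an absolute constant. Lemma 2 gives the first claim. The second follows because $\delta$ is arbitrary. ■

## Inconsistency below the Thresholds

We now show that neither $n\log n$ nor $\log\log m$ can be reduced. Both constructions use JC, with a mixture of gap-free columns and columns containing only two taxa.

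Suppose that $M$ columns contain only $a$ and $b$, and that $Y$ of them show a mismatch. Up to a term that does not depend on $T$, their log-likelihood is
$$-M\,\mathrm{kl}\big(Y/M,\;q(d_T(a,b))\big),$$
where $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli distributions. We will use the standard bounds
$$2(x-x')^2\le\mathrm{kl}(x,x')\le\frac{(x-x')^2}{x'(1-x')}.\tag{3}$$

### *Many Taxa*

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for every $\delta>0$ and all $n\ge n_0(\delta)$. Let $0<f\le1$, and let $K$ be a positive integer with $Kf^2\le c\,n\log n$. There is a binary tree $T^*$ of diameter 9 with an internal edge of length $f$, and a gap pattern with $K$ gap-free columns and minimum overlap $K$, such that under JC, with probability at least $1-\delta$, no ML estimate contains the split of that edge. On this event, $D(\hat T,T^*)\ge f/2$.*

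We will measure $2n-4$ distances very accurately. For trees that contain the split, these measurements fix nearly everything else. A tree that gives up the split can match the same measurements while attaching about $n/4$ taxa to one vertex. It can then pair up these taxa to fit noise, gaining order $\log n$ from each pair. That likelihood ratios behave irregularly at singular points of a model is well known (Drton 2009). The construction makes such a point reachable only through a wrong topology.

Name the taxa $p_0,p_1,p_2,p_3,y,z$ and $a_0,\dots,a_{n-7}$, reading the subscripts of $p$ modulo 4. For $0\le\eta\le1/n$, build a tree $T(\eta;x,h)$ as follows.

1. Start with the quartet $p_0p_1|p_2p_3$. Its central edge has length $1-\eta$. Its pendant edges, which we call *legs*, have lengths $4-\eta$, $4+\eta$, $4$, $4$, in that order.
2. Attach each $a_s$ to the leg of $p_s$, at distance $w_s=3+(-1)^{s+1}\lfloor s/4\rfloor\eta$ from $p_s$, by an edge of length $4-w_s$. Note that $|w_s-3|\le1/4$.
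3. Attach $y$ to the leg of $p_0$, at distance 2 from $p_0$, by an edge of length 1.
4. Attach $z$ to the leg of $p_0$, at distance $x$ from $p_0$, by an edge of length $h$.

For a value $\eta>0$ to be chosen later, set
$$T^*=T(\eta;\,2-f,\,1),\qquad T'=T(0;\,2+\eta,\,1+f-\eta).$$
The tree $T^*$ is binary and has diameter 9. The split $\sigma$ that separates $\{p_0,z\}$ from the other taxa has length $f$.

Let $G$ be the following set of $2n-4$ pairs. It forms a connected graph on the taxa, and each listed distance is the same in $T^*$ and $T'$.

| Pairs | Distance |
|---|---|
| $p_0p_1,\ p_2p_3$ | $8$ |
| $p_1p_2,\ p_1p_3$ | $9$ |
| $a_0p_1$ | $6$ |
| $a_sp_s$ | $4$ |
| $a_sa_{s+1}$ | $4$ for even $s$, and $5$ for odd $s$ |
| $yp_0$ | $3$ |
| $yp_1$ | $7$ |
| $yz$ | $2+f$ |
| $zp_3$ | $8+f-2\eta$ |

To check the fifth row, use
$$d(a_s,a_{s+1})=8+d(p_s,p_{s+1})-2(w_s+w_{s+1}).$$
In $T^*$ we have $w_s+w_{s+1}=6$ unless $s\equiv3\pmod4$. In that case the sum is $6-\eta$, which compensates for $d^*(p_3,p_0)=9-2\eta$.

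Let $\mathcal Z$ be the set of trees obtained from $T^*$ by changing the lengths of the three edges at the neighbor of $z$. The next proof is a shelling argument in the sense of Dress et al. (2012).

**Lemma 3.** *Suppose that $d_T=d^*$ on $G$ and that*
$$d_T(p_0,y)+d_T(z,p_3)=d_T(p_0,p_3)+d_T(y,z).\tag{4}$$
*Then $d_T=d^*$ on every pair except possibly $p_0z$, and $T\in\mathcal Z$.*

*Proof.* Call a pair *known* if $d_T=d^*$ on it. If $T^*$ displays $ab|cd$ and the five pairs other than $ac$ are known, then $ac$ is known. Indeed, $d_T(a,b)+d_T(c,d)<d_T(a,d)+d_T(b,c)$, so the four-point condition forces $d_T(a,c)+d_T(b,d)$ to equal the larger sum. We apply this rule repeatedly.

- Equation (4), which also holds in $T^*$, gives $p_0p_3$. The quartet $p_0p_1|p_2p_3$ then gives $p_0p_2$.
- Suppose that $a_sp_j$ is known for some $p_j\ne p_s$. The quartets $a_sp_s|p_jp_k$ give the remaining pairs $a_sp_k$, and then $a_sp_s|a_{s+1}p_{s+1}$ gives $a_{s+1}p_s$. Starting from $a_0p_1$, induction gives every pair $a_sp_j$.
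- If $a_s$ and $a_t$ are on different legs, the quartet $a_sp_s|a_tp_t$ gives $a_sa_t$. If they are on the same leg, then $w_s\ne w_t$ because $\eta>0$. Taking $w_s<w_t$, the quartet $p_sa_s|a_tp_{s+1}$ gives $a_sa_t$.
- For $u\notin\{p_0,p_1,y,z\}$, the quartet $p_0y|p_1u$ gives $yu$.
- For $u\notin\{p_0,p_3,y,z\}$, the quartet $zy|p_3u$ gives $zu$.

Only $t=d_T(p_0,z)$ remains. The triangle inequality with $y$ gives $t\ge1-f$. The four-point condition on $p_0,z,y,p_3$ gives $t\le3+f$. Hence $T\big(\eta;\frac{t+1-f}2,\frac{t-1+f}2\big)$ is a tree in $\mathcal Z$ with the same distances as $T$. ■

*Proof of Theorem 3.* Let $H=\{a_s:s\equiv0\bmod4\}$, and let $\nu=|H|$, which is at least $n/5$ for large $n$. The alignment has three parts:

- $K$ gap-free columns;
- $M_1$ two-taxon columns for each pair in $H$;
- $M_2$ two-taxon columns for each pair in $G$.

The pair $p_0z$ has overlap exactly $K$. Write $\ell=\ell_0+\ell_H+\ell_G$ for the corresponding parts of the log-likelihood ratio. Given $n$, $K$ and $f$, we choose first $M_1$, then $\eta$, and finally $M_2$. Every $o(1)$ below tends to zero as $n\to\infty$, uniformly in $K$ and $f$.

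*Step 1: the cost of losing the split.* As $\eta\to0$, the trees $T^*$ and $T'$ converge to $T_0=T(0;2-f,1)$ and $T_1=T(0;2,1+f)$. These two trees differ only in the attachment of $z$.

Consider $T(0;x,h)$ for $(x,h)\in[1,2]^2$. Given the states at $p_0$ and at the neighbor of $y$, the state at $z$ is independent of the other leaves. Its conditional probabilities are smooth, positive functions of $(x,h)$ that do not depend on $n$. Consequently, the ratio $R$ of the probabilities of a gap-free column under $T_1$ and $T_0$ satisfies $|\log R|\le C_0f$, for an absolute constant $C_0$.

Under $T_0$ we have $\mathbb ER=1$, so
$$\mathbb E\log R=-\mathbb E(R-1-\log R)\ge-C_1f^2$$
for an absolute constant $C_1>0$. Put $c=1/(200C_1)$. By Chebyshev's inequality, $K$ columns drawn from $T_0$ satisfy
$$\sum_j\log R(X_j)\ge-\frac{n\log n}{200}-n\tag{5}$$
with probability at least $1-C_0^2Kf^2/n^2=1-o(1)$.

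*Step 2: a tree that fits the noise.* In $T'$, all taxa in $H$ hang from one vertex by edges of length 1. Given a matching on $H$ and a small $\tau>0$, form $T''$ by merging the first $\tau/2$ of the two edges of each matched pair. This changes the distance of each matched pair from 2 to $2-\tau$, and changes no other distance. No pair in $H$ belongs to $G$, so $\ell_G(T'')=0$.

Put $b=\sqrt{(\log n)/2}$ and $q_0=q(2)$, and define $\tau$ by
$$q(2-\tau)=q_0-b\sqrt{q_0(1-q_0)/M_1}.$$
Call a pair in $H$ *favorable* if the log-likelihood of its $M_1$ columns at distance $2-\tau$ exceeds that at distance 2 by more than $b^2/2=(\log n)/4$.

Suppose for the moment that the true distance is 2. By the central limit theorem, this difference of log-likelihoods converges in law to $bZ-b^2/2$ as $M_1\to\infty$, where $Z$ is standard normal. The probability of being favorable therefore tends to $\Pr[Z>b]$. This has order $n^{-1/4}/\sqrt{\log n}$, so it exceeds $2n^{-1/2}$ for large $n$.

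As $M_1\to\infty$, we also have $\tau\to0$. All pattern probabilities under $T_0$ and $T_1$ are positive. By continuity, we can thus fix a large $M_1$, and then a small $\eta>0$, so that the following statements hold under $T^*$:

- each pair in $H$ is favorable with probability at least $n^{-1/2}$;
- inequality (5) holds with probability $1-o(1)$;
- for all data and all matchings, $\ell_H(T')\ge-1$ and $\ell_0(T'')\ge\sum_j\log R(X_j)-1$.

Different pairs are favorable independently. The probability that some $\lceil\nu/2\rceil$ taxa in $H$ include no favorable pair is at most
$$2^\nu\exp\left(-n^{-1/2}\binom{\lceil\nu/2\rceil}{2}\right)=o(1).$$
Outside this event, a maximal matching of favorable pairs has at least $\nu/4\ge n/20$ pairs. Using that matching, with probability $1-o(1)$ and for large $n$,
$$\ell(T'')\ge\frac{n\log n}{80}-\frac{n\log n}{200}-n-2\ge\frac{n\log n}{200}.\tag{6}$$

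*Step 3: trees that contain the split.* By (1) and (2), with probability at least $1-1/n$, every tree with $\ell(T)\ge0$ satisfies
$$|q(d_T(u,u'))-q(d^*(u,u'))|\le\sqrt{(4\Gamma+4\log n)/M_2}\quad\text{for all }uu'\in G.\tag{7}$$

Consider any sequence of trees that contain $\sigma$ and satisfy (7), with $M_2\to\infty$. Their distances converge to $d^*$ on the connected graph $G$, so their diameters are bounded. They all satisfy (4). Every limit point therefore meets the hypotheses of Lemma 3. Hence, for large $M_2$, every tree $T$ that contains $\sigma$ and satisfies (7) is as close as we wish to a tree $\tilde T\in\mathcal Z$ that agrees with $T^*$ on all pairs other than $p_0z$.

The first two parts of the alignment take finitely many values, and they do not depend on $M_2$. For each value, $e^{\ell_0}$ and $e^{\ell_H}$ are uniformly continuous on trees of bounded diameter. Also $\ell_H(\tilde T)=0$, and $\sup_{\mathcal Z}e^{\ell_0}\ge1$ because $T^*\in\mathcal Z$. We can therefore fix $M_2$ so that, for all such $T$ and all data,
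$$\ell_H(T)\le1,\qquad e^{\ell_0(T)}\le e^{\ell_0(\tilde T)}+1\le2\sup_{\mathcal Z}e^{\ell_0}.$$

The second part of Lemma 1, applied to the gap-free columns, shows that $\sup_{\mathcal Z}\ell_0\le n$ with probability $1-o(1)$.

For every tree, a pair $uu'\in G$ with $Y$ mismatches contributes at most $M_2\,\mathrm{kl}(Y/M_2,q(d^*(u,u')))$ to $\ell_G$. By (3), this quantity has mean at most 1. Markov's inequality gives $\sup_T\ell_G(T)\le n\sqrt{\log n}$ with probability at least $1-2/\sqrt{\log n}$.

Combining these bounds, with probability $1-o(1)$, every tree containing $\sigma$ has
$$\ell(T)\le n\sqrt{\log n}+n+2.$$
For large $n$, this is more than 1 below the value in (6). No such tree is an ML estimate. ■

When $K\ge c\,n\log n$, we may take $f=\sqrt{c\,n\log n/K}$. The rate in Theorem 1 is thus attained up to a constant factor.

**Corollary 2.** *Fix $\Delta\ge9$ and positive integers $K_n$. Under JC, $D(\hat T,T^*)\to0$ in probability as $n\to\infty$, uniformly over trees of diameter at most $\Delta$ and gap patterns with $K\ge K_n$, if and only if $K_n/(n\log n)\to\infty$.*

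*Proof.* Sufficiency follows from Theorem 1. If $K_n\le C''n\log n$ for infinitely many $n$, apply Theorem 3 with $f=\min(1,\sqrt{c/C''})$. ■

A distance method needs only $K_n/\log n\to\infty$ in this setting. Hoeffding's inequality and a union bound then show that all pairwise JC distance estimates have error $O(\sqrt{\log n/K})$ with high probability. A tree closest to these estimates in the maximum norm has at most twice that error. In the worst case, ML therefore needs order $n$ times the overlap that suffices for this method.

### *Long Alignments*

Appending a column increases $K$ by 0 or 1. Every possible growth of $K$ is therefore described by the counting function of a set of column positions.

**Theorem 4.** *Let $J$ be an infinite set of positive integers, and let $k(m)=|J\cap\{1,\dots,m\}|$. Suppose that $\liminf k(m)/\log\log m<\infty$. Then there is a binary four-taxon tree with positive edge lengths, and an infinite gap pattern, such that:*

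*(a) the columns in $J$ are gap-free, $K=k(m)$, and Assumptions 1 and 2 hold;*

*(b) under JC, with probability 1, there are infinitely many $m$ at which every ML estimate has the wrong topology.*

The mechanism resembles the one found by Hannan and Quinn (1979) in model selection, where a penalty of order $\log\log m$ is needed to exclude a superfluous parameter almost surely. Here the gap-free columns act as the penalty.

*Proof.* Choose $\kappa>0$ and $m_r\to\infty$ with $k(m_r)\le\kappa\log\log m_r$. Let $T^*$ be the quartet $12|34$ with pendant edges of length 1 and an internal edge of length $f\in(0,1]$. Let $T^\circ$ be the star with pendant lengths $1+f,1+f,1,1$. Write $p_T$ for the distribution of a gap-free column. As $f\to0$, both trees tend to the star with unit edges, so we can fix $f$ with
$$D_{KL}(p_{T^*}\|p_{T^\circ})<\frac{e^{-8}}{64\kappa}.\tag{8}$$

Let the columns outside $J$ cycle through the five pairs $13,24,14,23,34$. There are infinitely many such columns, so (a) holds. Stop at the end of the $i$th cycle. Let $k_i$ be the number of gap-free columns so far, $\hat p$ their empirical distribution, and $\hat q_{ab}$ the mismatch frequency in the $i$ columns of the pair $ab$. Up to a constant, the negative log-likelihood is
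$$E_i(T)=i\sum_{ab\ne12}\mathrm{kl}\big(\hat q_{ab},q(d_T(a,b))\big)+k_i\,D_{KL}(\hat p\|p_T).$$

*Step 1: a tree that fits the five pairs.* Almost surely, for large $i$ we can define $\hat d_{ab}=q^{-1}(\hat q_{ab})$ for the five pairs. Put
$$\hat d_{12}=\max(\hat d_{13}+\hat d_{24},\ \hat d_{14}+\hat d_{23})-\hat d_{34}.$$
These six numbers converge to the distances of $T^\circ$, so they eventually satisfy the triangle inequalities. They satisfy the four-point condition by construction. They thus define trees $T_i\to T^\circ$, and the strong law of large numbers gives
$$E_i(T_i)=k_i\big(D_{KL}(p_{T^*}\|p_{T^\circ})+o(1)\big).\tag{9}$$

*Step 2: large fluctuations recur.* The sequence
$$W_i=i(\hat q_{13}+\hat q_{24}-\hat q_{14}-\hat q_{23})$$
is a random walk with bounded, centered, independent and identically distributed steps. Their variance is $\varsigma^2=4q(2+f)(1-q(2+f))\ge3/4$. For any such walk, the theorem of Darling and Erdős (1956) gives
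$$\frac{\max_{i\le I}W_i/\sqrt i}{\sqrt{2\varsigma^2\log\log I}}\to1\quad\text{in probability as }I\to\infty.$$

About $m_r/5$ cycles are complete by column $m_r$. With probability tending to 1, one of them has $W_i^2/i\ge\log\log m_r\ge k_i/\kappa$. Almost surely, this happens for infinitely many $r$. The corresponding $i$ are unbounded, because $|W_i|\le2i$. Hence, almost surely,
$$W_i^2/i\ge k_i/\kappa\quad\text{for infinitely many }i.\tag{10}$$

*Step 3: the true topology cannot fit them.* On $[0,1]^4$, define
$$\phi(x)=(\tfrac34-x_{13})(\tfrac34-x_{24})-(\tfrac34-x_{14})(\tfrac34-x_{23}).$$
This function vanishes at the mismatch probabilities of every tree with topology $12|34$. Its four partial derivatives are at most $3/4$ in absolute value.

Put $\gamma=\frac34-q(2+f)\ge\frac34e^{-4}$. By the law of the iterated logarithm, almost surely
$$\phi(\hat q)=-\gamma W_i/i+O(\log\log i/i).$$
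For large $i$ satisfying (10), we have $|W_i|/i\ge i^{-1/2}$, and so $|\phi(\hat q)|\ge\gamma|W_i|/(2i)$. Every tree $T$ with topology $12|34$ must then miss one of these four frequencies by at least $\gamma|W_i|/(6i)$. By (3) and (10),
$$E_i(T)\ge\frac{\gamma^2W_i^2}{18\,i}\ge\frac{e^{-8}k_i}{32\kappa}.$$
Since $k_i\to\infty$, (8) and (9) show that this eventually exceeds $E_i(T_i)+1$. This proves (b). ■

In this example, ML on the gap-free columns alone converges almost surely. Adding correctly aligned, correctly modeled gapped columns destroys that property.

The example also shows that Assumptions 1 and 2 do not imply the almost sure conclusion in Theorem 2 of Truszkowski and Goldman (2016). Their union bound requires that a tree which beats $T^*$ overall also beats it on some gap configuration where the two restricted trees are far apart. This overlooks gains on configurations where the restricted trees are close. Our Theorem 2 confirms their conclusion whenever $K$ grows in proportion to $m$, the case of interest for standard indel models.

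## A Proof of the Likelihood Bound

It remains to prove Lemma 1. We take square roots of likelihood ratios and divide the parameters into shells by their distance from the truth, as is standard (Wong and Shen 1995). On each shell, we approximate the likelihood ratio by a polynomial whose degree does not depend on $m$. Truncated expansions of likelihood ratios are used for a different purpose in the low-degree method (Kunisky et al. 2019). To bound the polynomial, we use a classical property of Fekete points (see Calvi and Levenberg 2008).

**Lemma 4.** *Let $\mathcal V$ be an $r$-dimensional space of continuous real functions on a compact set $\Omega$. There are points $\omega_1,\dots,\omega_r\in\Omega$ such that $\sup_\Omega|P|\le\sum_i|P(\omega_i)|$ for all $P\in\mathcal V$.*

*Proof.* Take a basis $P_1,\dots,P_r$, and choose the points to maximize $|\det(P_k(\omega_i))|$. The maximum is positive by linear independence. Let $\lambda_i(\omega)$ be the determinant with $\omega_i$ replaced by $\omega$, divided by the original determinant. Then $|\lambda_i|\le1$, and Cramer's rule gives $P=\sum_iP(\omega_i)\lambda_i$. ■

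**Lemma 5.** *Let $\Omega\subset\mathbb R^v$ be compact. Suppose that each $\omega\in\Omega$ assigns to every column a distribution $p_{\omega,j}$ whose probabilities are polynomials in $\omega$ of degree at most $g\ge1$. Define $\ell$ and $B$ as before. Then*
$$\mathbb E\sup_{\omega:\,B(\omega)<\infty}e^{(\ell(\omega)+B(\omega))/2}\le11A,\qquad\text{where }A=(202g)^v.$$

*Proof.* Put $u_j(\omega)=p_{\omega,j}(X_j)/p_{\theta^*,j}(X_j)-1$, and expand
$$\prod_{j=1}^m\big(1+\zeta u_j(\omega)\big)=\sum_{k\ge0}e_k(\omega)\zeta^k.$$
The likelihood ratio is $L=e^\ell=\sum_ke_k$. Each $e_k$ is a polynomial in $\omega$ of degree at most $kg$. Using $x^v/v!\le\lambda^{-v}e^{\lambda x}$ with $\lambda=1/(200g)$, we see that the space of such polynomials has dimension
$$\binom{kg+v}{v}\le\frac{(kg+v)^v}{v!}\le Ae^{k/200}.\tag{11}$$

We first bound $e_k$ at a fixed $\omega$. Every complex $w$ satisfies
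$$|1+w|\le1+\operatorname{Re}w+\min(|w|^2/2,\,2|w|).$$
Treating $u\le2$ and $u\ge2$ separately also gives
$$\min(2u^2,4|u|)\le15\big(\sqrt{1+u}-1\big)^2\quad\text{for }u\ge-1.$$
Let $\mu_j$ be the mass that $p_{\omega,j}$ places outside the support of $p_{\theta^*,j}$. Then $\mathbb Eu_j=-\mu_j$ and $\mathbb E(\sqrt{1+u_j}-1)^2=2(1-\beta_j)-\mu_j$. For $|\zeta|=2$, it follows that
$$\mathbb E|1+\zeta u_j|\le1+30(1-\beta_j)\le\beta_j^{-30}.$$
Independence and Cauchy's formula on the circle $|\zeta|=2$ now give
$$\mathbb E|e_k(\omega)|\le2^{-k}e^{30B(\omega)}.\tag{12}$$

For an integer $s\ge1$, consider a nonempty shell $\Omega_s=\{\omega:s-1\le B(\omega)\le s\}$. It is compact, because $e^{-B}$ is continuous. It does not depend on the data, so neither do the points that Lemma 4 supplies for polynomials of a given degree on it. By (11) and (12), the remainder $\rho_s=\sum_{k>50s}\sup_{\Omega_s}|e_k|$ satisfies
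$$\mathbb E\rho_s\le Ae^{30s}\sum_{k>50s}\left(\frac{e^{1/200}}2\right)^k\le Ae^{-4s}.$$

Next apply Lemma 4 to polynomials of degree at most $50sg$ on $\Omega_s$. This gives $r\le Ae^{s/4}$ points. The polynomial $\sum_{k\le50s}e_k$ is within $\rho_s$ of $L$ on the shell, so
$$\sup_{\Omega_s}L\le\sum_{i=1}^rL(\omega_i)+(r+1)\rho_s.$$
Take square roots, and use $\mathbb E\sqrt{L(\omega)}=e^{-B(\omega)}$ together with Jensen's inequality:
$$\mathbb E\sup_{\Omega_s}\sqrt L\le re^{1-s}+\sqrt{2rAe^{-4s}}\le A\left(e^{1-3s/4}+\sqrt2\,e^{-15s/8}\right).$$
Multiplying by $e^{s/2}$ and summing over the shells bounds the expectation in the lemma by
$$A\sum_{s\ge1}\left(e^{1-s/4}+\sqrt2\,e^{-11s/8}\right)<11A.\qquad■$$

*Proof of Lemma 1.* Fix a binary topology and root it at an internal vertex. Allow an arbitrary root distribution and an arbitrary $4\times4$ stochastic matrix on each edge. These parameters form a compact set with $v=3+12(2n-3)=24n-33$ coordinates. With or without gaps, each pattern probability is a polynomial in these coordinates of degree at most $2n-2$.

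Every GTR parameter belongs to one of these families, since edges of length zero correspond to identity matrices. There are at most $(2n)^n$ binary topologies. Summing the bound of Lemma 5 over them gives
$$11\,(2n)^n(404n)^{24n-33}\le(404n)^{25n}\le e^{140\,n\log n},$$
where the last step uses $n\ge4$.

For the second claim, note that JC transition probabilities across an edge of length $t$ are affine in $e^{-4t/3}$. Apply Lemma 5 with $\Omega=[0,1]^3$ and $g=3$. ■

## Conclusions

For correct alignments whose gaps are independent of substitutions, the minimum pairwise overlap controls the accuracy of ML under GTR, even when the rate matrix must be estimated. On trees of bounded diameter, an overlap of order $n\log n/f^2$ recovers all internal edges of length at least $f\le1$ with high probability, and some JC alignments require that much. On a fixed tree, convergence in probability needs only identifiability from the pairs with unbounded overlap. A guarantee of almost sure convergence in terms of $K$ alone needs $K/\log\log m\to\infty$.

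The lower bounds are worst-case statements. Their gap patterns are extremely uneven, the tree in Theorem 3 has many very short edges, and the constants are far from practical values. They leave open whether smaller overlaps suffice under particular indel models. We have also not treated unknown rate variation across sites or errors in the alignment itself.
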